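# Exact efficiency of kNN and global-bandwidth estimators in nonparametric regression with Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest-neighbor (kNN) estimators are preferred to fixed-bandwidth kernel estimators in functional data analysis because they adapt to location, yet the known rates for the two methods coincide. We separate them for every infinite-dimensional Gaussian covariate in a Hilbert space. The errors are Gaussian, and the risk is the maximal pointwise mean squared error over a Hölder class of exponent $\beta\le1$, averaged over the design. Efficiency is a ratio of sample sizes, relative to the best of all estimators. We find the limiting efficiency of the kNN estimator uniformly in the number of neighbors (UINN). With one well-chosen number of neighbors, it equals $1$ for the quadratic kernel and $2/e$ for the uniform kernel. The best deterministic global bandwidth, with empty balls handled by the nearest neighbor, has efficiency tending to zero faster than any power of $1/\ln n$. We give the exact logarithmic rate when the covariance eigenvalues decay exponentially or subexponentially.

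*Keywords:* Functional data analysis; kNN estimator; Minimax efficiency; Location adaptivity; UINN asymptotics; Small ball probabilities.

*Subject classifications:* 62G08, 62G20, 62C20, 62R10. Secondary: 60G15.

## 1. Introduction

A kNN smoother lets the bandwidth vary from point to point while requiring a single tuning parameter. Whether this is an advantage over a fixed bandwidth is an old question in multivariate statistics. See Mack [17] for regression, and Terrell and Scott [23], who found in density estimation that nearest-neighbor bandwidths become competitive as the dimension grows.

In nonparametric functional data analysis [13], location adaptivity is the main argument for kNN methods. Kara, Laksaci, Rachdi and Vieu [15] argue that it matters even more in infinite dimension, and their simulations show smaller errors for kNN than for a global bandwidth; see also [2, 6]. The theory does not reflect this. The rates obtained for kNN in [3, 6, 15, 16] are of the same form as those for kernel estimators. The optimality results of Mas [18], Chagny and Roche [7], Meister [19] and Chowdhury and Chaudhuri [8] concern rates, and these are already attained by kernel estimators. Recent work on kNN in metric spaces [14] deals with consistency and rates. We know of no result that determines the relative efficiency of the two methods for functional data.

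This paper does so for Gaussian covariates in a Hilbert space, Gaussian errors, and the pointwise Hölder risk averaged over the design. Functional rates are so slow that a small gain in risk can be worth a great many observations. We therefore compare methods by the sample sizes they need to reach the same risk. There are two results.

1. For every infinite-dimensional Gaussian design, the kNN estimator with the quadratic kernel and one suitable $k$ has asymptotic efficiency one. No estimator, linear or not, can match it with a fixed fraction less of the data, even if the law of the covariate is known.
2. For the same designs, the best deterministic global bandwidth has efficiency zero. For Brownian curves and Lipschitz regression its efficiency is $\exp\{-(1+o(1))\sqrt{\ln n\,\ln\ln n}\}$. For exponentially decaying eigenvalues it also loses an explicit constant factor in the risk.

Several ingredients are classical. Optimal weights under a worst-case bias go back to Sacks and Ylvisaker [20]; see [1, 22] for optimally weighted neighbors. Our lower bound is a two-point version of the hardest-subproblem method of Donoho and Liu [12]. In classical one-dimensional problems, linear estimators miss the minimax risk by a constant factor [21]. That gap closes here because bias dominates variance in infinite dimension, a feature noted in [8]. The first-order behavior of randomly centered Gaussian balls is due to Dereich [10] and Dereich and Lifshits [11], and exponential tilting is a standard tool for such balls in source coding [9]. We need in addition the local slopes and the rare fluctuations of their probabilities.

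Section 2 defines the estimators and the risk. Section 3 states the main theorems, and Section 4 gives an automatic choice of the number of neighbors. Section 5 compares the methods on standard processes. The proofs are in Section 6, and Section 7 discusses the scope of the results.

## 2. Models and Estimators

Let $\mathcal F$ be a separable Hilbert space and $d(u,v)=\|u-v\|$. Let $X,X_1,\dots,X_n$ be independent with law $\mu$, and put $\phi_x(r)=\Pr\{d(x,X)\le r\}$. We observe the $X_i$ and
$$Y_i=m(X_i)+\varepsilon_i,$$
where the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of the covariates. For a fixed $\beta\in(0,1]$, the operator $m$ belongs to
$$\mathcal H=\{m:\ |m(u)-m(v)|\le d(u,v)^\beta\ \text{ for all }u,v\}.$$
Any other Hölder constant is absorbed into $\sigma$ by rescaling the responses.

Write $d_i=d(x,X_i)$. Both estimators have the form
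$$\sum_i w_iY_i,\qquad w_i=\frac{K(d_i/H)}{\sum_lK(d_l/H)}.$$
For the kNN estimator $\widehat m_k$, $2\le k\le n$, the bandwidth $H$ is the $k$th smallest $d_i$. For the kernel estimator $\widetilde m_h$, it is a deterministic number $h>0$, the same for all $x$. If no $d_i$ is smaller than $h$, then $\widetilde m_h(x)$ is the response of the nearest curve. Returning a constant in that case would make the risk below infinite.

The risk of an estimator based on $n$ observations, and the minimax risk, are
$$R_n(\widehat m)=\int\sup_{m\in\mathcal H}\mathrm E\{\widehat m(x)-m(x)\}^2\,\mu(dx),\qquad R_n^*=\inf_{\widehat m}R_n(\widehat m).$$
The integral is an outer one if necessary. The infimum runs over all estimators, which may depend on $\mu$, $\beta$ and $\sigma$.

For nonnegative weights that sum to one and depend only on $x$ and the covariates, the supremum is attained at $m=d(x,\cdot)^\beta$. Hence, with $x=X$,
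$$R_n=\mathrm E\Big(\sum_iw_id_i^\beta\Big)^2+\sigma^2\,\mathrm E\sum_iw_i^2.\tag{1}$$

The sequence $R_n^*$ is nonincreasing. We define the efficiency by
$$\mathrm{eff}_n(\widehat m)=\frac1n\min\{N\ge1:\ R_N^*\le R_n(\widehat m)\}\in(0,1].$$
It is the fraction of the sample with which an optimal procedure would do as well as $\widehat m$.

## 3. UINN asymptotics

We use the following assumptions.

**(H1)** $X$ is Gaussian, and its covariance operator has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**(H2)** $K(z)=(1-z)^\alpha K_0(z)\mathbf 1_{[0,1)}(z)$, where $\alpha\ge0$ and $K_0$ is continuous and positive on $[0,1]$.

**(H3)** $j^{-1}\ln(1/\lambda_j)\to a\in[0,\infty)$.

Assumption (H1) requires no regularity of the eigenvalues. In (H2), kernels bounded away from zero have $\alpha=0$, and the quadratic kernel used in the simulations of [15] has $\alpha=1$. Assumption (H3) is needed only in Theorem 3.2(ii).

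For $t>0$, put $\rho_j=\rho_j(t)=\lambda_j/(\lambda_j+t)$ and
$$D(t)=\sum_j\rho_j^2,\qquad Q(t)=t\sum_j\rho_j(2-\rho_j),$$
$$J(t)=\frac12\sum_j\{-\ln(1-\rho_j)-\rho_j+\rho_j^2\},\qquad k^*(t)=\frac{\sigma^2Q(t)^{1-\beta}}{\beta t}.$$
A ball of squared radius $Q(t)$ around a typical curve has log-probability close to $-J(t)$, and $D(t)$ is the effective dimension at that scale.

Let $t_n$ be the unique solution of $k^*(t)e^{J(t)}=n$, and set
$$k_n^*=k^*(t_n),\qquad D_n=D(t_n),\qquad A_n=\mathrm E\,\phi_X^{-1}(k_n^*/n)^{2\beta}.$$

**Theorem 3.1.** *Assume (H1) and (H2).*

*(i) The minimax risk satisfies*
$$R_n^*=A_n-\{2+o(1)\}\frac{\sigma^2}{k_n^*}\sim Q(t_n)^\beta .$$

*(ii) Let $c_\alpha=\Gamma(2\alpha+1)/\Gamma(\alpha+1)^2$ and $e_\alpha(\kappa)=\kappa^{-1}\exp\{\alpha-c_\alpha/(2\kappa)\}$. Then*
$$\max_{2\le k\le n}\big|\mathrm{eff}_n(\widehat m_k)-e_\alpha(k/k_n^*)\big|\to0 .$$

The curve $e_\alpha$ does not depend on $\mu$, $\beta$ or $\sigma$. Its maximum is $2e^{\alpha-1}/c_\alpha$, attained at $\kappa=c_\alpha/2$. This maximum equals $2/e$ for $\alpha=0$, and $1$ for $\alpha=1$.

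For $\theta\ge0$, let $y(\theta)\ge1$ solve $y-1-\ln y=2\theta$. For large $n$, define
$$L_n=\ln\big(k_n^*/\sqrt{D_n}\big),\qquad G_n=\tfrac12D_n\ln y(L_n/D_n).$$

**Theorem 3.2.** *Assume (H1) and (H2).*

*(i) For every $A>0$ and all large $n$,*
$$\sup_{h>0}\mathrm{eff}_n(\widetilde m_h)\le(\ln n)^{-A}.$$

*(ii) If (H3) also holds, then*
$$\sup_{h>0}\mathrm{eff}_n(\widetilde m_h)=e^{-(1+o(1))G_n},\qquad \frac{\inf_hR_n(\widetilde m_h)}{\min_kR_n(\widehat m_k)}\to y(a\beta)^\beta .$$
*When $a=0$, one has $G_n\sim\sqrt{D_nL_n}$.*

The loss arises because $\ln\phi_X(h)$ fluctuates from one curve to another on the scale $\sqrt{D_n}\to\infty$. A global bandwidth must be wide enough for the rare curves with nearly empty neighborhoods, and it then oversmooths at almost all the others.

## 4. Application: automatic choice of the number of neighbors

The value $k_n^*$ depends on $\mu$, but this law need not be estimated. In the spirit of [1, 20], let $w_{i,k}$ be the weights of $\widehat m_k(x)$ and choose
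$$\widehat k(x)=\arg\min_{2\le k\le n}\Big\{\Big(\sum_iw_{i,k}d_i^\beta\Big)^2+\sigma^2\sum_iw_{i,k}^2\Big\}.$$
This rule uses only $\beta$, $\sigma$ and the observed distances.

**Corollary 4.1.** *Under (H1) and (H2),*
$$\liminf_n\mathrm{eff}_n(\widehat m_{\widehat k})\ge2e^{\alpha-1}/c_\alpha .$$
*In particular, the efficiency tends to one when $\alpha=1$. Moreover, for every $A>0$ and all large $n$,*
$$R_n(\widehat m_{\widehat k})<R_N(\widetilde m_h)\qquad\text{for all }h>0\text{ and all }N\le n(\ln n)^A .$$

## 5. A comparative study

### 5.1. Polynomial decay

Suppose $\lambda_j\sim cj^{-b}$ with $b>1$. Comparing the sums with integrals gives, as $t\to0$,
$$D\sim\Big(1-\frac1b\Big)\frac{\pi/b}{\sin(\pi/b)}\Big(\frac ct\Big)^{1/b},\qquad J\sim\frac{b+1}2D,\qquad Q\sim\frac{b+1}{b-1}\,tD .$$
Thus $D_n\sim2\ln n/(b+1)$ and $L_n\sim\{\beta(b-1)+1/2\}\ln\ln n$.

For Brownian motion in $L^2[0,1]$ we have $b=2$ and $c=\pi^{-2}$, so that
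$$R_n^*\sim\Big(\frac9{32\ln n}\Big)^\beta,\qquad k_n^*\sim\frac{2\sigma^2}\beta\Big(\frac{32}9\Big)^\beta(\ln n)^{1+\beta}.$$

### 5.2. Faster decay

Put $\ell=\ln(1/t)$. If $\lambda_j=\exp(-j^b)$ with $0<b<1$, then $D\sim\ell^{1/b}$ and $J\sim D\ell/(2+2/b)$. If $\lambda_j=e^{-aj}$ with $a>0$, then $D\sim\ell/a$ and $J\sim D\ell/4$. In both cases $L_n\sim\beta\ln(1/t_n)$. Theorem 3.2 gives Table 1.

| Eigenvalues | Equivalent of $G_n$ | Limiting risk ratio, kernel/kNN |
|---|---|---|
| $cj^{-b}$, $b>1$ | $\big\{\frac{2\beta(b-1)+1}{b+1}\ln n\,\ln\ln n\big\}^{1/2}$ | $1$ |
| $\exp(-j^b)$, $0<b<1$ | $\{2\beta(1+1/b)\ln n\}^{1/2}$ | $1$ |
| $e^{-aj}$, $a>0$ | $(a^{-1}\ln n)^{1/2}\ln y(a\beta)$ | $y(a\beta)^\beta$ |

Table 1: The cost of a global bandwidth.

For example, when $\lambda_j=2^{-j}$ and $\beta=1$, the limiting risk ratio is about $3.69$.

## 6. Proofs of the results of Sections 3 and 4

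The letters $C$ and $c$ denote positive constants, and $\|\cdot\|_p$ is the $L^p$ norm, $1\le p<\infty$. We allow $n$ to be real in the definitions of $t_n,k_n^*,D_n,A_n,L_n$ and $G_n$. After a translation, $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, with $(e_j)$ orthonormal and the $\xi_j$ independent standard normal. Points $x$ in the support of $\mu$ are written in the same coordinates.

**Deterministic relations.** Since $t\rho_j'=-\rho_j(1-\rho_j)$,
$$Q'=-2tJ'=\sum_j\rho_j^2(3-2\rho_j),\qquad D\le Q'\le\min(3D,Q/t).\tag{2}$$
Hence $\beta\le-d\ln k^*/d\ln t\le1$. As $t\to0$, we have $Q\to0$ and $J\ge D/2\to\infty$. So $t_n$ is well defined, $t_n\to0$, $k_n^*\to\infty$ and $k_n^*/n\to0$.

For large $n$, $k_n^*\ge D_n$ and $ct_n^{-\beta}\le k_n^*\le C/t_n$. Also $J(t)\le J(1)+\frac32D(t)\ln(1/t)$ for $t<1$. Therefore
$$L_n\asymp\ln k_n^*\asymp\ln(1/t_n),\qquad\ln n\le CD_nL_n.\tag{3}$$

We also use $v=J(t)\in(0,\infty)$ as a parameter, writing $t[v]$, $D[v]$ and $Q[v]$. By (2) and $|tD'|\le2D$,
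$$\frac{dQ[v]}{dv}=-2t[v],\qquad0<-\frac{d\ln t[v]}{dv}\le\frac2{D[v]},\qquad0\le\frac{dD[v]}{dv}\le4.\tag{4}$$
Thus $Q[\cdot]$ is convex, and $t[v+w]/t[v]\in[1/2,2]$ for $|w|\le D[v]/8$. If $w=o(D[v])$, the values of $t$, $D$ and $Q$ at $v+w$ are equivalent to those at $v$.

**Radii.** Gaussian measures are log-concave [5], so $-\ln\phi_x$ is a convex decreasing bijection of $(0,\infty)$. Consequently
$$r_x(v)=\phi_x^{-1}(e^{-v})\qquad\text{and}\qquad q_x(v)=r_x(v)^2$$
are convex and decreasing. Let $-S_x(v)$ be the right derivative of $q_x$, and let $\psi_x(q)=-\ln\phi_x(\sqrt q)$ be its inverse function.

The variables $V_i=\psi_X(d_i^2)$ are independent standard exponentials, independent of $X$, and $d_i=r_X(V_i)$.

Define
$$T_s=\tfrac12\sum_j\rho_j(s)(\xi_j^2-1),\qquad T_s'=\tfrac12\sum_j\rho_j(s)^2(\xi_j^2-1).$$
Let $W_t^+$ be the supremum of the partial sums of $T_t$, including the empty sum, and let $W_t$ be the supremum of their absolute values. Put
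$$\Xi_t=\{2D(t)+2W_t\}^{1/2},\qquad\Lambda(u)=-\{u+\ln(1-u)\}/2 .$$
The next three lemmas are proved at the end of the section.

**Lemma 6.1.** *For all $s,q>0$,*
$$\psi_x(q)\ge J(s)+T_s+\frac{Q(s)-q}{2s}.\tag{5}$$
*If $D(t)\ge1$ and $s\ge t$, then $|T_s|,|T_s'|\le W_t$ and $T_s\le W_t^+$, and*
$$\psi_x\{Q(s)+2s(T_s-T_s')+4s\Xi_t\}\le J(s)+T_s'+3\Xi_t.\tag{6}$$
*Moreover, for $z>0$ and $0<u<1$,*
$$\Pr(W_t>z)\le2e^{-\min\{z^2/(2D(t)),\,z/4\}},\qquad\Pr(W_t^+>z)\le e^{D(t)\Lambda(u)-uz}.\tag{7}$$

**Lemma 6.2.** *Let $v\to\infty$, and let $t,D,Q$ be the values at $v$. For every $p$,*
$$\|q_X(v)-Q\|_p=O(t\sqrt D),\qquad\|S_X(v)/(2t)-1\|_p\to0.\tag{8}$$
*For any exponent $\beta\in(0,1]$, put*
$$\delta=\beta tQ^{\beta/2-1},\qquad g_v(w)=\{r_X(v)^\beta-r_X(v+w)^\beta\}/\delta .$$
*Then $r_X(v)^\beta/Q^{\beta/2}\to1$ in $L^p$, and $g_v(w)\to w$ in $L^p$ for each real $w$. Also, $\sup_{w\ge0}g_v(w)/(1+w)$ is bounded in $L^p$.*

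Note that $\delta Q^{\beta/2}=\sigma^2/k^*(t)$ and $\delta=o(Q^{\beta/2})$. The lemma therefore gives, for fixed $w$,
$$\mathrm E\,r_X(v+w)^{2\beta}=\mathrm E\,r_X(v)^{2\beta}-\{2w+o(1)\}\sigma^2/k^*(t).\tag{9}$$

Now take any probability weights with $\mathrm E\{\sum_iw_i(V_i-v)_+\mid X\}\le z$. The last assertion of the lemma, with the inequality $b^2\ge b_0^2+2b_0(b-b_0)$ at $b_0=r_X(v)^\beta$, gives
$$\mathrm E\Big(\sum_iw_id_i^\beta\Big)^2\ge\mathrm E\,r_X(v)^{2\beta}-C(1+z)/k^*(t).\tag{10}$$

**Lemma 6.3.** *Fix $x$, $v'>0$ and $\nu\ge1$. Let $\zeta_1,\dots,\zeta_\nu$ be independent standard exponentials, and let $w_i$ be the probability weights proportional to $K\{r_x(v'+\zeta_i)/r_x(v')\}$. Then $\sum_iw_i(1+\zeta_i)^2$ and $\nu\sum_iw_i^2$ are bounded in $L^p$ by constants depending only on $p$ and $K$.*

### • Proof of Theorem 3.1

Write $k^*=k_n^*$ and $v=J(t_n)=\ln(n/k^*)$, so that $A_n=\mathrm E\,r_X(v)^{2\beta}$.

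*Step 1: the kNN risk.* We show that if $N/n\to\gamma$ and $k/k^*\to\kappa$, with $\gamma,\kappa\in(0,\infty)$, then
$$R_N(\widehat m_k)=A_n+\frac{\sigma^2}{k^*}\Big\{2\ln\frac\kappa\gamma-2(\alpha+1)+\frac{c_\alpha}\kappa+o(1)\Big\}.\tag{11}$$

Let $V^*$ be the $k$th largest of $V_1,\dots,V_N$. The $k-1$ larger values, in random order, are $V^*+\zeta_i$, where the $\zeta_i$ are independent standard exponentials, independent of $(X,V^*)$.

Put $w_0=\ln(\gamma/\kappa)$. By the binomial Chernoff bounds, $V^*-v\to w_0$ in probability, and the event $\Omega=\{|V^*-v-w_0|\le1\}$ has $\Pr(\Omega^c)\le2e^{-ck}$. For $k\le N/2$, the bandwidth satisfies $H^4\le(2/N)\sum_id_i^4$, so its fourth moment is bounded. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(1/k^*)$ both to (1) and to $A_n$.

Write
$$\sum_iw_id_i^\beta=r_X(v)^\beta-\delta Z,\qquad Z=\sum_{i<k}w_i\,g_v(V^*-v+\zeta_i).$$
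By Lemmas 6.2 and 6.3, $Z\mathbf 1_\Omega$ and $k\sum_iw_i^2$ are bounded in every $L^p$. To find their limits, put
$$f(\zeta)=1-\frac{r_X(V^*+\zeta)}{r_X(V^*)},\qquad\omega(\zeta)=\frac{K\{1-f(\zeta)\}}{K_0(1)f(1)^\alpha}.$$
The weights are proportional to $\omega(\zeta_i)$. Since $f$ is concave and increasing with $f(0)=0$, we have $\omega(\zeta)\le C(1+\zeta)^\alpha$.

The functions $g_v$ are monotone, so their convergence in probability is locally uniform. Apply Lemma 6.2 with exponents $1$ and $\beta$. For each $\zeta>0$ it gives, in probability,
$$f(\zeta)\to0,\qquad f(\zeta)/f(1)\to\zeta,\qquad g_v(V^*-v+\zeta)\to w_0+\zeta .$$
Hence, on $\Omega$, the variables
$$\omega(\zeta_1),\qquad\omega(\zeta_1)^2,\qquad\omega(\zeta_1)g_v(V^*-v+\zeta_1)$$
differ by $o(1)$ in $L^1$ from $\zeta_1^\alpha$, $\zeta_1^{2\alpha}$ and $\zeta_1^\alpha(w_0+\zeta_1)$, respectively. By the law of large numbers, $Z\to w_0+\alpha+1$ and $k\sum_iw_i^2\to c_\alpha$ in probability. Expanding the square in (1) proves (11).

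*Step 2: the minimax risk.* Let $N/n\to\gamma$ and $v'=v+\ln\gamma$. Fix $x$, put $b=r_x(v')^\beta$, and give equal prior weights to
$$m_\pm=\pm\{b-d(x,\cdot)^\beta\}_+\in\mathcal H .$$
Given the covariates, put $\tau^2=\sum_im_+(X_i)^2/\sigma^2$. The posterior mean of the sign is $\tanh\{\sum_im_+(X_i)Y_i/\sigma^2\}$. With $U$ standard normal, the conditional Bayes risk for $m(x)$ is therefore
$$b^2\{1-\mathrm E\tanh(\tau^2+\tau U)\}\ge b^2(1-\tau^2),$$
because $\tanh$ is odd and 1-Lipschitz. Moreover,
$$\mathrm E\tau^2=\frac{Ne^{-v'}}{\sigma^2}\int_0^\infty\{r_x(v')^\beta-r_x(v'+w)^\beta\}^2e^{-w}\,dw,$$
and $Ne^{-v'}\sim k^*$. By Lemma 6.2, the integral of $b^2\mathrm E\tau^2$ with respect to $\mu(dx)$ is $\{2+o(1)\}\sigma^2/k^*$. Together with (9), this proves the lower bound in
$$R_N^*=A_n-\{2\ln\gamma+2+o(1)\}\sigma^2/k^*.\tag{12}$$
The upper bound is (11) for the triangular kernel and $\kappa=1$, since $c_1=2$. Finally, $A_n\sim Q(t_n)^\beta$ and $1/k^*=o(Q(t_n)^\beta)$. This proves (i).

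*Step 3: uniformity in $k$.* By passing to subsequences, it suffices to treat $k/k^*\to\kappa\in[0,\infty]$. For $0<\kappa<\infty$, compare (11) at $N=n$ with (12). Since $R_N^*$ is monotone, the efficiency converges to the solution $\gamma$ of
$$-2\ln\gamma-2=2\ln\kappa-2(\alpha+1)+c_\alpha/\kappa,$$
which is $e_\alpha(\kappa)$.

For the two remaining cases, use $\mathrm Ee^{V^*}=n/(k-1)$. By Jensen's inequality, for each fixed $B\ge0$,
$$\mathrm E(V^*-v+B)_+\le\ln(1+2e^Bk^*/k).$$
Apply (10) at level $v-B$, together with Lemma 6.3, (9) and $\sum_iw_i^2\ge1/k$. This yields
$$k^*\{R_n(\widehat m_k)-A_n\}\ge\sigma^2(2B+k^*/k)-C\{1+\ln(1+2e^Bk^*/k)\}-o(1),$$
with $C$ independent of $B$. The left side tends to infinity if $\kappa=0$ (take $B=0$) or $\kappa=\infty$ (take $B$ arbitrarily large). By (12) the efficiency then tends to zero, as does $e_\alpha(k/k^*)$. ∎

### • Proof of Theorem 3.2

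The kernel estimator now uses $N\ge n$ observations, where $n\to\infty$ is real. We drop the index $n$ from $t,D,k^*,L,G$, and write
$$Q=Q(t),\qquad v=J(t),\qquad\eta=t\sqrt D/Q\to0,$$
$$z=\ln N-v=L+\tfrac12\ln D+\ln(N/n).$$

By (4) and (8), there is a constant $C_1$ such that $\mathrm E|q_X(v')-Q[v']|\le C_1t\sqrt D$ for large $n$, whenever $v'=v+O(\sqrt D)$. We shall use the elementary bound
$$(1+\Delta)_+^{\,b}\ge1+b\Delta-\Delta^2\qquad(0<b\le1,\ \Delta\in\mathbb R).\tag{13}$$
With Jensen's inequality it gives
$$Q^\beta\{1-\beta C_1\eta-O(\eta^2)\}\le A_n\le Q^\beta(1+\beta C_1\eta).\tag{14}$$

Let $\nu$ be the number of $d_i$ smaller than $h$. Given $X$ and $\nu$, the corresponding overshoots $\zeta_i=V_i-\psi_X(h^2)$ are independent standard exponentials, so Lemma 6.3 applies. If $\nu=0$, set $\zeta_i=0$ for the nearest curve.

*Step 1: a criterion.* Suppose that, for every fixed $M>0$,
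$$\frac{k^*}z\Pr(T_t\ge z+M\sqrt D)\to\infty.\tag{15}$$
We claim that $R_N(\widetilde m_h)>A_n$ for all $h$ when $n$ is large. By (12), this implies $\sup_h\mathrm{eff}_N(\widetilde m_h)\le n/N$. Take $M=2C_1+1$.

First let $h^2\ge Q+Mt\sqrt D$, and put $v_0=v-M\sqrt D$. By convexity and monotonicity of $q_X$, each curve with positive weight satisfies
$$d_i^2\ge\min\{h^2,q_X(v_0)\}-S_X(v_0)\zeta_i .$$
Since $Q[v_0]\ge Q+2Mt\sqrt D$, we get $d_i^2\ge Q(1+\Delta_i)$, where
$$Q\Delta_i=Mt\sqrt D-|q_X(v_0)-Q[v_0]|-S_X(v_0)\zeta_i .$$
By (8) and Lemma 6.3, uniformly in $h$ and $N$,
$$\mathrm E\sum_iw_i\Delta_i\ge\{M-C_1-o(1)\}\eta,\qquad\mathrm E\sum_iw_i\Delta_i^2=O(\eta^2).$$
By (13) and Jensen's inequality, the first term of (1) is at least $Q^\beta[1+\beta\{M-C_1-o(1)\}\eta]$. This exceeds $A_n$ by (14).

Now let $h^2<Q+Mt\sqrt D$. By (5), the event $T_t\ge z+M\sqrt D$ implies $\phi_X(h)\le1/N$. The ball is then empty with conditional probability at least $1/4$. So the second term of (1) is at least $\sigma^2\Pr(T_t\ge z+M\sqrt D)/4$. Since $\mathrm E(\max_iV_i-v)_+\le z+1$, (10) bounds the first term below by $A_n-Cz/k^*$. The claim follows from (15).

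*Step 2: proof of (i).* Take $n=N/(\ln N)^A$. By (3), for large $n$,
$$z+M\sqrt D\le L+2A\ln L+(M+1)\sqrt D,\qquad z/k^*\le CLe^{-L}.$$
Fix an integer $p>4A+4$ and split $T_t$ after its first $p$ terms. By the central limit theorem, the second part exceeds $(M+2)\sqrt D$ with probability bounded away from zero.

The first part is independent of the second and is at least $\rho_p\chi_p^2/2-p/2$. We have $\Pr(\chi_p^2/2\ge w)\ge cw^{p/2-1}e^{-w}$, and $L(\rho_p^{-1}-1)=Lt/\lambda_p\to0$ by (3). Hence
$$\Pr(T_t\ge z+M\sqrt D)\ge cL^{p/2-1-2A}e^{-L}.$$
This proves (15), and therefore (i).

*Step 3: consequences of (H3).* If $a=0$, then $D(t)\ge\#\{j:\lambda_j\ge t\}/4$ gives $D(t)/\ln(1/t)\to\infty$. So $L/D\to0$. Since $\ln y(\theta)\sim2\sqrt\theta$ at zero, $G\sim\sqrt{DL}$.

If $a>0$, splitting the sum at $j=(1\pm\epsilon)a^{-1}\ln(1/t)$ gives $D(t)\sim a^{-1}\ln(1/t)$. As $\rho_j(t/2)=2\rho_j/(1+\rho_j)$,
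$$\sum_j\rho_j^2(1-\rho_j)\le D(t/2)-D(t)=o(D).\tag{16}$$
Then $Q'\sim D$ by (2), and integration gives $Q\sim tD$. Thus $L/D\to a\beta$.

In both cases, with $y=y(L/D)$,
$$L+G=D(y-1)/2\asymp G\asymp\sqrt{DL},\qquad\sqrt D=o(G).\tag{17}$$
Fix $\epsilon\in(0,1)$ for the rest of the proof.

*Step 4: if $\ln(N/n)=(1-\epsilon)G$, then (15) holds.* By (17), there is $\epsilon_1>0$ such that $z+M\sqrt D\le(1-2\epsilon_1)(L+G)$ for large $n$. Put $y'=y\{(1-\epsilon_1)L/D\}$ and $u=1-1/y'\asymp\sqrt{L/D}$.

Under the law tilted by $e^{uT_t}$, the variable $T_t$ has variance $O(D)$ and mean
$$m_u=\frac12\sum_j\frac{u\rho_j^2}{1-u\rho_j}\sim\frac D2(y'-1)\ge(1-\epsilon_1)(L+G).$$
The equivalence uses $u\to0$ if $a=0$, and (16) if $a>0$. The inequality follows from the convexity of $y-1-\ln y$. Furthermore,
$$um_u-\ln\mathrm Ee^{uT_t}=\frac12\sum_{l\ge2}\Big(1-\frac1l\Big)u^l\sum_j\rho_j^l\le\frac D2(y'-1-\ln y')=(1-\epsilon_1)L .$$
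Chebyshev's inequality under the tilted law now gives
$$\Pr(T_t\ge z+M\sqrt D)\ge\exp\{-(1-\epsilon_1)L-O(\sqrt L)\}.$$
Since $z/k^*=O(\sqrt L\,e^{-L})$, (15) follows.

*Step 5: if $\ln(N/n)=(1+\epsilon)G$, some bandwidth satisfies*
$$R_N(\widetilde m_h)\le A_n-\sigma^2\sqrt D/k^*.\tag{18}$$
By (12), this implies $\mathrm{eff}_N(\widetilde m_h)\ge n/N$.

Take $h^2=Q-(C_1+3)t\sqrt D$. Since $\beta Q^\beta\eta=\sigma^2\sqrt D/k^*=\sigma^2e^{-L}$, (14) gives $h^{2\beta}\le A_n-2\sigma^2e^{-L}$. Put
$$\pi=\mathrm E\min\{1,e^{\psi_X(h^2)}/N\}\ge\mathrm E(1+\nu)^{-1}\ge\Pr(\nu=0).$$
By Lemma 6.3, the second term of (1) is at most $C\pi$. The squared bias is at most $h^{2\beta}$ if $\nu\ge1$, and at most $d(X,X_1)^{2\beta}$ otherwise. The latter variable has all moments. By Hölder's inequality, it suffices to prove $\pi\le e^{-(1+c)L}$ for some $c>0$.

Choose $s<t$ such that
$$D(s)\sim D,\qquad s\sqrt{DL}+t\sqrt D=o\{(t-s)D\}.$$
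If $a=0$, take $s=t\{1-(L/D)^{1/4}\}$. If $a>0$, take $s=t/D$.

By (7), for a large constant $B$, the event $\Omega=\{W_s\le B\sqrt{DL}\}$ has probability at least $1-2e^{-2L}$. On $\Omega$ we have $\Xi_s=O(\sqrt D)$. Consider the continuous function
$$s'\mapsto Q(s')+2s'(T_{s'}-T'_{s'})+4s'\Xi_s,\qquad s'\ge s .$$
Its first two terms sum to $s'\sum_j\rho_j(s')[1+\{1-\rho_j(s')\}\xi_j^2]\ge0$, so it tends to infinity. On $\Omega$, its value at $s$ is at most $Q-(t-s)D+O(s\sqrt{DL})<h^2$. It therefore equals $h^2$ at some $s'>s$. At this point (6) reads
$$\psi_X(h^2)\le J(s')+\frac{Q(s')-h^2}{2s'}+T_{s'}+5\Xi_s .$$

Let $v_1$ solve $Q[v_1]=h^2$. By (4), $v_1=v+O(\sqrt D)$. The tangent inequality for the convex function $Q[\cdot]$ at $J(s')$ shows that the first two terms on the right sum to at most $v_1$. Hence, on $\Omega$,
$$\psi_X(h^2)\le v+W_s^++C\sqrt D .$$

Let $u=1-1/y$ and $z'=z-C\sqrt D$. The second bound in (7) holds trivially for nonpositive thresholds, so
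$$\pi\le2e^{-2L}+\int_0^\infty\Pr(W_s^+>z'-w)e^{-w}\,dw\le2e^{-2L}+\frac{e^{D(s)\Lambda(u)-uz'}}{1-u}.$$
Here $D\Lambda(u)=u(L+G)-L=O(L)$, while $uG\asymp L$ and $u\sqrt D=o(L)$. The exponent is thus at most $-L-\epsilon uG+o(L)$. This proves (18).

*Step 6: conclusion.* By continuity, for each large integer $N$ and each choice of sign there is a real $n$ with $\ln(N/n)=(1\pm\epsilon)G_n$, and $n\to\infty$ with $N$. Put $w=J(t_N)-J(t_n)$. By (2) and (4),
$$0\le\ln(N/n)-w=\ln(k_N^*/k_n^*)\le\ln(t_n/t_N)\le2w/D_n .$$
So $w\sim(1\pm\epsilon)G_n$.

If $a=0$, then $w=o(D_n)$, and the values of $t$, $D$ and $Q$ at $n$ and $N$ are equivalent. If $a>0$, then $t_n/t_N$ is bounded and $D_N\sim D_n$. In that case $Q'\sim D$ gives $\ln(t_n/t_N)\sim2w/D_n$, and we also have $Q\sim tD$. In both cases $L_N=L_n+O(1)$, and
$$G_N\sim G_n,\qquad Q(t_n)/Q(t_N)\to y(a\beta)^{1\pm\epsilon}.$$

Steps 1, 4 and 5 now give the assertion on efficiency as $\epsilon\to0$. They also place $\inf_hR_N(\widetilde m_h)$ between the two values of $A_n\sim Q(t_n)^\beta$. Since $\min_kR_N(\widehat m_k)\sim Q(t_N)^\beta$ by (11) and (12), the assertion on risks follows. ∎

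### • Proof of Corollary 4.1

The selected weights depend only on $x$ and the covariates. By (1), $R_n(\widehat m_{\widehat k})\le\min_kR_n(\widehat m_k)$, and Theorem 3.1 gives the first assertion.

Theorem 3.2(i), applied with $A+1$, gives $N\,\mathrm{eff}_N(\widetilde m_h)=o(n)$ uniformly in $h$ and in $N\le n(\ln n)^A$. Since $n\,\mathrm{eff}_n(\widehat m_{\widehat k})\ge cn$, the second assertion follows from the definition of efficiency. ∎

### • Proofs of the lemmas

– *Proof of Lemma 6.1.* Fix $x$ and put $U=d(x,X_1)^2/(2s)$. Gaussian integration in each coordinate gives
$$-\ln\mathrm Ee^{-U}=\tfrac12\sum_j\{-\ln(1-\rho_j)+\rho_j\xi_j^2\}=J(s)+\frac{Q(s)}{2s}+T_s,$$
where $\rho_j=\rho_j(s)$. Markov's inequality yields (5).

For $s\ge t$, the sequences $\rho_j(s)/\rho_j(t)$ and $\rho_j(s)^2/\rho_j(t)$ are nonincreasing in $j$ and lie in $[0,1]$. Summation by parts gives the bounds on $T_s$ and $T_s'$.

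Under the law tilted by $e^{-U}$, the standardized coordinates of $X_1$ are independent $\mathcal N(\rho_j\xi_j,1-\rho_j)$. The tilted mean of $U$ is $\bar U=Q(s)/(2s)+T_s-T_s'$. Its tilted variance is
$$\sum_j\rho_j^2\{\tfrac12+(1-\rho_j)\xi_j^2\}\le\tfrac32D(s)+2T_s'\le\Xi_t^2 .$$
By Chebyshev's inequality, the event $|U-\bar U|\le2\Xi_t$ has tilted probability at least $3/4$. Thus
$$\Pr(U\le\bar U+2\Xi_t)\ge\tfrac34e^{\bar U-2\Xi_t}\,\mathrm Ee^{-U},$$
which gives (6) because $\Xi_t\ge1$.

Finally, $\ln\mathrm Ee^{uT_t}=\sum_{l\ge2}u^l\sum_j\rho_j(t)^l/(2l)$ for $|u|<1$. This is at most $D(t)\Lambda(u)$ for $0\le u<1$, and at most $D(t)u^2/2$ for $|u|\le1/2$. Doob's maximal inequality gives (7). ∎

– *Proof of Lemma 6.2.* By (5), $q_X(v)\ge Q-2tW_t$. Put $\Theta=W_t+3\Xi_t$. By (7), for large $v$,
$$\|\Theta\|_p=O(\sqrt D),\qquad\Pr(\Theta>z)\le2e^{-cz}\quad(z\ge D/8),$$
where $c$ is an absolute constant.

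If $\Theta<v$, apply (6) with $s=t[v-\Theta]$. Using (4), we obtain
$$q_X(v)\le Q(s)+4s\Theta\le Q+6s\Theta .$$
On $\{\Theta\le D/8\}$ we have $s\le2t$, which is the required bound on that event.

On the complement, fix a large $B$ and a level $v_B$ with $D[v_B]\ge2B$. If $v-\Theta\ge v_B$, then (4) gives $s\le te^{\Theta/B}$. Otherwise (4) gives $t[v_B]\le te^{\Theta/B}$, and we use $q_X(v)\le q_X(1)\le C(1+\|X\|^2)$. In both cases
$$q_X(v)-Q\le C_B\,t\,(1+\|X\|^2+\Theta)\,e^{\Theta/B}.$$
For $B>4p/c$, the right side restricted to $\{\Theta>D/8\}$ has $L^p$ norm $o(t)$. This proves the first part of (8).

For the second part, take $w=D^{3/4}$. By convexity,
$$\frac{q_X(v)-q_X(v+w)}w\le S_X(v)\le\frac{q_X(v-w)-q_X(v)}w .$$
By (4) and the first part, both bounds equal $2t+o(t)$ in $L^p$.

Since $Q\ge tD$, (8) implies $\|q_X(v)/Q-1\|_p=O\{(t/Q)^{1/2}\}\to0$. This gives the convergence of $r_X(v)^\beta/Q^{\beta/2}$. It also gives $\Pr\{q_X(v)<Q/2\}=O\{(t/Q)^p\}$ for every $p$.

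For $w\ge0$, convexity and the inequality $1-z^{\beta/2}\le1-z$ on $[0,1]$ give
$$\delta g_v(w)\le q_X(v)^{\beta/2-1}S_X(v)\,w .$$
Also $\delta g_v(w)\le q_X(v)^{\beta/2}$. Hence
$$\sup_{w\ge0}\frac{g_v(w)}{1+w}\le\frac{2S_X(v)}{\beta t}+\frac Q{\beta t}\mathbf 1_{\{q_X(v)<Q/2\}},$$
which is bounded in every $L^p$. For fixed $w<0$, the same bound at level $v+w$ controls the moments of $g_v(w)$.

The right derivative of $r_X^\beta$ is $-(\beta/2)q_X^{\beta/2-1}S_X$, and both $q_X$ and $S_X$ are monotone. Applying (8) at $v$ and $v+w$ shows that this derivative equals $-\delta\{1+o_P(1)\}$ uniformly between these two levels. Thus $g_v(w)\to w$ in probability, and therefore in every $L^p$. ∎

– *Proof of Lemma 6.3.* The function $f(\zeta)=1-r_x(v'+\zeta)/r_x(v')$ is concave and increasing, with $f(0)=0$. So $f(\zeta_j)\ge f(\zeta_i)/(1+\zeta_i)$ whenever $\zeta_j\ge1$. By (H2),
$$w_i\le\frac{C(1+\zeta_i)^\alpha}{1+B_i},\qquad B_i=\#\{j\ne i:\zeta_j\ge1\}.$$
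The variable $B_i$ is binomial with parameters $\nu-1$ and $1/e$, and is independent of $\zeta_i$. Since $\mathrm E(1+B_i)^{-p}\le C_p\nu^{-p}$, each $\nu w_i(1+\zeta_i)^2$ is bounded in every $L^p$. Minkowski's inequality completes the proof. ∎

## 7. Concluding remarks

For Gaussian curves and the risk of Section 2, these results confirm the view expressed in [15] that location adaptivity is essential in infinite dimension. One number of neighbors provides all the adaptivity that is asymptotically useful, whereas one bandwidth wastes all but a vanishing fraction of the sample. The kernel matters only through its order of vanishing at the boundary. Kernels bounded away from zero, which are the usual choice in the theory, need about 36% more observations than the quadratic kernel.

The results have limits. The supremum over $\mathcal H$ is taken separately at each point, so they do not describe the prediction error for one fixed regression operator. They do not cover cross-validated choices of $k$ or $h$, and the rule of Section 4 requires $\beta$ and $\sigma$. They are also asymptotic in the effective dimension $D_n$, which grows at most logarithmically in $n$. Non-Gaussian designs, non-Hilbertian norms, and the conditional distribution, density and hazard operators of [15] are not treated here.
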